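# How Many Pseudo Inputs Does Direct Loss Minimization Save? Sharp Exponents for Probit Classification with the RBF Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct loss minimization (DLM) can predict better than the ELBO when both use the same number $M$ of pseudo inputs. This paper determines the size of the advantage in a correctly specified model: probit classification with a latent function drawn from the unit RBF prior and uniform inputs on $[0,1]^D$, for fixed $D\ge2$. We take $M$ to be a power of $\log n$, allow any regularization weight $\beta\le n^{0.9}$, optimize the objectives globally, and clip forecasts at $1/n$. As long as $M$ rather than $n$ limits accuracy, the excess log loss is $\exp(-\tilde\Theta(M^{1/d}))$. For the ELBO, $d=D$. For DLM, $d=D-1$ if the decision boundary crosses the domain, and $d=D/2$ otherwise. No choice of pseudo inputs, RBF hyperparameters and Gaussian variational distribution improves the DLM exponents. In particular, DLM with $\beta=0$ reaches the rate $1/n$, up to logarithms, with $(\log n)^{D-1+\epsilon}$ pseudo inputs, while the ELBO reaches no polynomial rate with $(\log n)^{D-\epsilon}$.

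## 1 Introduction

A sparse Gaussian process (GP) summarizes its data by $M$ pseudo inputs and a distribution $q(u)=\mathcal N(m,V)$ over the function values there. A pass over $n$ examples costs $O(nM^2)$, so it matters how well the training criterion uses a given $M$. The variational criterion (Titsias, 2009; Hensman et al., 2015) and the direct criterion minimize, respectively,

$$\text{ELBO objective}=\sum_i \mathrm E_{q(f_i)}[-\log p(y_i|f_i)]+\beta\, d_{KL}(q(u)\|p(u)),$$

$$\text{DLM objective}=\sum_i -\log \mathrm E_{q(f_i)}[p(y_i|f_i)]+\beta\, d_{KL}(q(u)\|p(u)).$$

Wei, Sheth and Khardon (2020) developed DLM for non-conjugate likelihoods. On a classification task with two million examples and $M=200$, it beat the ELBO for every $\beta$ they tried. This paper asks how far such an advantage can go when data are plentiful and pseudo inputs are scarce.

To see where an advantage can come from, write the probit forecast as $\Phi(\mu/\sqrt{1+v})$, where $\mu$ and $v$ are the latent mean and variance. The mean has $O(M)$ parameters and the variance has order $M^2$. The ELBO drives the contribution of $V$ to zero, whereas DLM may use it to fit the class probability. Two things restrict this use: $V$ must be positive definite, and the variance cannot move the decision boundary.

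For functions drawn from the RBF prior, we show that the first restriction does not affect the exponent and that the second determines it. In the regime described in the abstract, and up to powers of $\log M$, the quantity $\log(1/\text{excess log loss})$ is as follows.

| | Decision boundary present | No decision boundary |
|---|---|---|
| ELBO | $M^{1/D}$ | $M^{1/D}$ |
| DLM | $M^{1/(D-1)}$ | $M^{2/D}$ |
| Best Gaussian sparse RBF posterior | $M^{1/(D-1)}$ | $M^{2/D}$ |

There are two technical contributions. The first is a construction. The Weierstrass preparation theorem splits the latent function into an essentially $(D-1)$-dimensional factor, which carries its zeros, and a positive factor. The mean represents the first factor. The covariance represents the second, using the square root of the usual number of pseudo inputs. The second contribution is a set of lower bounds that allow pseudo inputs and hyperparameters to be chosen with full knowledge of the latent function. The bound for the ELBO uses an approximation of RBF Gram matrices that holds however badly they are conditioned.

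In summary, DLM saves a power of the number of pseudo inputs even though the prior and likelihood are exactly right, and the power is the best possible.

## 2 ELBO and DLM for Sparse GP Classification

This section fixes the model and states the main result.

**Assumption 1.** The dimension $D\ge2$ and a number $a>0$ are fixed, $\mathcal X=[0,1]^D$, and $M=\lceil(\log n)^a\rceil$. The latent function is $f\sim\mathcal{GP}(0,K)$ with $K(x,z)=e^{-\|x-z\|^2/2}$. Given $f$, the $n$ examples are i.i.d., with $x_i$ uniform on $\mathcal X$, $y_i\in\{-1,1\}$ and $\Pr(y_i|x_i)=\Phi(y_if(x_i))$.

Let $\gamma(x)=e^{-\|x\|^2/2}$. The functions $e_\alpha=\gamma\,x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of the reproducing kernel Hilbert space $\mathcal H$ of $K$ (Steinwart et al., 2006). Thus $f=\sum_\alpha\xi_\alpha e_\alpha$ with independent standard normal $\xi_\alpha$. Constants $C,c>0$ may depend on $D,a,f$, while $C_D$ depends only on $D$. All may change from line to line.

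**Lemma 2.** Almost surely:

(a) $|\xi_\alpha|\le C(1+|\alpha|)$ for all $\alpha$, and $f$ extends to an entire function.

(b) Either $f$ takes both signs on $\mathcal X$ or it has no zero there. Both cases have positive probability.

(c) There is no $x'\in[0,1]^{D-1}$ with $f(x',\cdot)\equiv0$.

(d) If $f$ takes both signs, it has opposite signs on two open cubes in $\mathcal X$ that are translates of each other along a coordinate axis.

The proof is in the appendix. Set $d=D-1$ if $f$ takes both signs, and $d=D/2$ otherwise.

A *sparse posterior* is a tuple $q=(\theta,Z,m,V)$. Here $Z$ consists of $M$ distinct points of $\mathbb R^D$, $m\in\mathbb R^M$ and $V\succ0$. The hyperparameters $\theta$ specify a constant mean $m_0$ and a kernel $\kappa\exp(-\sum_l(x_l-z_l)^2/2\ell_l^2)$. Their true value is denoted $\theta_0$. With kernel matrices computed under $\theta$, the marginal $q(f(x))$ is $\mathcal N(\mu,r+w)$, where

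$$\mu=m_0+K_{xu}K_{uu}^{-1}(m-m_0\mathbf 1),\qquad r=\kappa-K_{xu}K_{uu}^{-1}K_{ux},\qquad w=K_{xu}K_{uu}^{-1}VK_{uu}^{-1}K_{ux}.$$

Define

$$g_q=\frac{\mu}{\sqrt{1+r+w}},\qquad g_q^0=\frac{\mu}{\sqrt{1+r}},\qquad L(g)=-\sum_i\log\Phi(y_ig(x_i)).$$

The forecast is $\Phi(g_q)$, so the DLM loss term is $L(g_q)$. By Jensen's inequality, the ELBO loss term is at least $L(g_q)$.

Training optimizes over all $(m,V)$ and over $(\theta,Z)$ in a search set $\Theta$, which may be a single pair or contain every pair. A *solution* is any such $q$ whose objective is within $1$ of the infimum.

Let $\pi_q$ be $\Phi(g_q)$ clipped to $[1/n,1-1/n]$. With $\mathrm{kl}$ denoting the Bernoulli KL divergence, the excess log loss is

$$\mathcal E(q)=\int_{\mathcal X}\mathrm{kl}\big(\Phi(f(x))\,\|\,\pi_q(x)\big)\,dx .$$

**Theorem 3.** Suppose Assumption 1 holds and let $\lambda=\log^6M$. There are sets $Z^*$ of $M$ pseudo inputs, depending only on $D,a,n$, with the following property. For almost every $f$, with probability tending to one over the sample, these statements hold simultaneously for all $\beta\in[0,n^{0.9}]$ and all $\Theta$.

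(i) Every sparse posterior satisfies $\mathcal E(q)\ge\exp(-\lambda M^{1/d})$.

(ii) If $(\theta_0,Z^*)\in\Theta$, every DLM solution satisfies
$$\mathcal E(q)\le\exp\big(-\min\{M^{1/d},\log n\}/\lambda\big).$$
If in addition $a>d$ and $\beta\le n^{-\log n}$, it satisfies $\mathcal E(q)\le(\log n)^C/n$.

(iii) Let $a<D$. Every ELBO solution satisfies $\mathcal E(q)\ge\exp(-\lambda M^{1/D})$. If $(\theta_0,Z^*)\in\Theta$, it also satisfies $\mathcal E(q)\le\exp(-M^{1/D}/\lambda)$.

The lower bounds hold without clipping as well.

Parts (i) and (ii) match for $a\le d$. Parts (ii) and (iii) separate the two objectives for every $a<D$, including at $\beta=1$. For $D=2$ the saving is quadratic for almost every $f$.

The proofs use the error $\Delta(g)=\int_{\mathcal X}\min\{1,(g-f)^2\}\,dx$. For large $n$,

$$c\,\Delta(g_q)\le\mathcal E(q)\le C\,\Delta(g_q)\log n. \tag{1}$$

Indeed, $f$ is bounded. Where $|g_q-f|\le1$, clipping is inactive and the divergence is of order $(g_q-f)^2$. Elsewhere it lies between $c$ and $\log n$. The first inequality does not need clipping.

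## 3 Fitting with the Covariance

This section constructs posteriors with small objective values. Let $\rho(t)=t/\log^3(e^3+t)$, which is increasing and subadditive on $[0,\infty)$. For a complex function $h$ on a unit cube, define

$$\|h\|_A=\inf\Big\{\sum_j|c_j|e^{\rho(\|\omega_j\|)}:\ h(x)=\sum_jc_je^{i\omega_j\cdot x}\text{ on the cube}\Big\},$$

where the sums are countable and the frequencies are real. This norm is submultiplicative, dominates $\|h\|_\infty$, and does not increase under taking real parts.

For $\|\omega\|\le3k$, the Taylor polynomial of $e^{i\omega\cdot x}$ of degree $C_Dk$ has error at most $e^{-k}$ on the cube. Discarding frequencies above $k$ therefore shows that every real $h$ has a real polynomial approximation $P$ with

$$\deg P\le C_Dk,\qquad\|h-P\|_\infty\le3\|h\|_A\,e^{-\rho(k)}. \tag{2}$$

Call a real, smooth, compactly supported function $\chi$ *tame* if, for some $B$, its derivatives of every order $j$ are bounded by $B^{j+1}j!\log^{2j}(j+2)$. Sums, products and tensor products of tame functions are tame. The next lemma is proved in the appendix.

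**Lemma 4.** Given a compact set and a finite open cover of it, there are tame functions, one supported in each member of the cover, that sum to one on the set. If $\chi$ is tame and $\Omega$ is a complex neighborhood of its support, then $\|\chi F\|_A\le C_{\chi,\Omega}\sup_\Omega|F|$ for every $F$ holomorphic on $\Omega$.

The first step separates the zeros of $f$ from the rest of it.

**Lemma 5.** For almost every $f$ there are an integer $p$ and a real function $h$ with $\|h-1\|_A\le1/10$ such that, on $\mathcal X$,

$$f(x',t)\,h(x',t)=\sum_{j=0}^pt^jc_j(x'),$$

where the $c_j$ are real functions on $[0,1]^{D-1}$ with $\|c_j\|_A<\infty$. If $f$ has no zero on $\mathcal X$, then $fh$ can be taken to be a polynomial.

*Proof.* If $f$ has no zero, then $|f|\ge c$ on a bounded complex neighborhood of $\mathcal X$. Its Taylor polynomials $P$ satisfy $P/f\to1$ uniformly there. By Lemma 4, $h=P/f$ works once the degree is large enough.

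In general, fix $x_0'\in[0,1]^{D-1}$. By Lemma 2(c), there is $R>2$ such that $f(x_0',\cdot)$ has no zero on $|t|=R$. The same holds for all $x'$ in a small complex polydisc $B$ centered at $x_0'$. On $B\times\{|t|<R\}$, Weierstrass preparation gives $f=WU$. Here $W$ is the monic polynomial in $t$ whose roots are the zeros of $f(x',\cdot)$ in $|t|<R$, its coefficients are holomorphic on $B$, and $U$ is holomorphic and zero-free.

For real $x'$ the roots are symmetric under conjugation, so $W$ and $U$ are real at real points. Let $B'$ be $B$ with its radii halved. The Taylor polynomials $P$ of $U$ at $(x_0',0)$ are real, and $P/U\to1$ uniformly on $B'\times\{|t|<2\}$.

Cover $[0,1]^{D-1}$ by finitely many such $B_i'$, take $\chi_i(x')$ from Lemma 4, and put

$$h=\sum_i\chi_i\,P_i/U_i,\qquad\text{so that}\qquad fh=\sum_i\chi_i\,W_iP_i.$$

We have $h-1=\sum_i\chi_i(P_i/U_i-1)$. Apply Lemma 4 to $\chi_i$ times a tame function of $t$ that equals one on $[0,1]$ and is supported in $(-2,2)$. This gives $\|h-1\|_A\le1/10$ when the degrees of the $P_i$ are large enough. Finally, $fh$ is a polynomial in $t$, and its coefficients have finite norm by Lemma 4. ∎

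Since $f=(fh)/\sqrt{h^2}$, it remains to represent $h^2$ as a variance. A *box* is a space $\mathrm{span}\{x^\alpha:\alpha_l\le k_l\text{ for all }l\}$ in some orthonormal coordinates. The *size* of a sum of boxes is the sum of their dimensions.

**Lemma 6.** For each integer $k\ge2$ there is a sum of boxes $\mathcal P_k$, of size at most $C_Dk^{D/2}$ and degree at most $C_Dk$, with the following property. For every real $\tau$ with $\|\tau-1\|_A<1/3$, there are finitely many real $P_j\in\mathcal P_k$ with $\|\tau-\sum_jP_j^2\|_\infty\le C_De^{-\rho(k)}$.

*Proof.* The coordinate functions have finite norm by Lemma 4. The exponential series then gives $\eta>0$, depending only on $D$, such that $\|1-e^{i\delta\cdot x}\|_A\le1/3$ whenever $\|\delta\|\le\eta$.

Let $s=\lfloor D/2\rfloor$. We choose $O(k^{D/2-s})$ subspaces of dimension $s$ so that every $\omega$ with $\|\omega\|\le k$ is within $\eta$ of a *split* frequency. This means a difference $\omega'-\omega''$, where each of $\omega',\omega''$ has norm at most $3k$ and lies in a chosen subspace.

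For even $D$, two complementary coordinate subspaces suffice. For odd $D$, write $\omega=(t,t',z)\in\mathbb R^s\times\mathbb R^s\times\mathbb R$. By compactness of the sphere, there is a finite list of orthonormal frames such that every $\omega$ has $|t_1|,|t_1'|\ge\|\omega\|/2$ in one of them. Let $J=\lceil\sqrt{k/\eta}\,\rceil$. In each frame choose the $O(J)$ subspaces

$$\{(t,0,bt_1)\},\ \ b\in J^{-1}\mathbb Z\cap[-2,2],\qquad\{(0,t',b't_1')\},\ \ b'\in J^{-2}\mathbb Z\cap[-2/J,2/J].$$

In the frame suited to $\omega$ we have $|z|\le2|t_1|$, so some $b$ gives $|z-bt_1|\le|t_1|/J\le2|t_1'|/J$. Some $b'$ then gives $|z-bt_1-b't_1'|\le k/J^2\le\eta$, as required.

For each chosen subspace, take the box of degree $C_Dk$ in its $s$ coordinates and degree zero in the others. Let $\mathcal P_k$ be the sum of these boxes.

Now let $\psi$ be real with $\|\psi\|_A<\epsilon$. Write $\psi=\mathrm{Re}\sum_jc_je^{i\omega_j\cdot x}$ with $\sum_j|c_j|e^{\rho(\|\omega_j\|)}<\epsilon$. The terms with $\|\omega_j\|>k$ contribute at most $\epsilon e^{-\rho(k)}$ uniformly. Move every other $\omega_j$ to a split frequency $\omega_j+\delta_j$ with $\|\delta_j\|\le\eta$. This leaves the remainder

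$$\mathrm{Re}\sum_{\|\omega_j\|\le k}c_je^{i\omega_j\cdot x}(1-e^{i\delta_j\cdot x}),$$

whose norm is less than $\epsilon/3$. Start from $\psi=\tau-1$ and $\epsilon=1/3$, repeat on successive remainders, and truncate the resulting series. We find that $\tau$ is within $e^{-\rho(k)}$ of a finite sum

$$1+\sum_jb_j\cos\big((\omega_j'-\omega_j'')\cdot x+\phi_j\big)=\Big(1-\sum_jb_j\Big)+\sum_j\frac{b_j}2\big|e^{i\omega_j'\cdot x+i\phi_j}+e^{i\omega_j''\cdot x}\big|^2,$$

with split frequencies, $b_j\ge0$ and $\sum_jb_j\le1/2$. Replace each exponential by its Taylor polynomial, at a total cost of $O(e^{-k})$. Taking real and imaginary parts gives a sum of squares from $\mathcal P_k$. ∎

Let $S_Z=\mathrm{span}\{K(z,\cdot):z\in Z\}$, and let $\Pi_Z$ be the orthogonal projection onto $S_Z$ in $\mathcal H$. Say that $Z$ *captures* a polynomial space $\mathcal Q$ to accuracy $\delta$ if $\|\gamma P-\Pi_Z(\gamma P)\|_{\mathcal H}\le\delta\|\gamma P\|_{\mathcal H}$ for all $P\in\mathcal Q$.

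**Lemma 7.** A sum of boxes of size at most $M$ can be captured to any positive accuracy by $M$ points. Moreover, every polynomial $P$ of degree at most $j$ satisfies $\|\gamma P\|_{\mathcal H}^2\le j!\,C_D^j\|P\|_{L^2(\mathcal X)}^2$.

*Proof.* For each box, use the grid $\epsilon\prod_l\{0,\dots,k_l\}$ in its coordinates. Then $S_Z$ contains $\gamma\prod_l((e^{\epsilon x_l}-1)/\epsilon)^{\alpha_l}$ for each monomial $x^\alpha$ of the box. This is a finite difference of the analytic $\mathcal H$-valued map $z\mapsto\gamma e^{z\cdot x}$, so it converges in $\mathcal H$ to $\gamma x^\alpha$ as $\epsilon\to0$. Finite dimensionality gives uniformity, and adding points only helps.

For the second claim, $\|\gamma P\|_{\mathcal H}^2=\sum_\alpha\alpha!P_\alpha^2$ in terms of the monomial coefficients $P_\alpha$. Expand $P$ in the orthonormal Legendre polynomials of $\mathcal X$, whose coefficients up to degree $j$ are at most $C_D^j$. ∎

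**Proposition 8.** For $j\in\{D/2,D-1,D\}$ and $k\ge2$ there is a sum of boxes $\mathcal Q_{j,k}$, independent of $f$ and of size at most $C_Dk^j\log k$, such that the following holds for almost every $f$ and all large $k$. Suppose $Z$ captures $\mathcal Q_{j,k}$ to accuracy $e^{-k^2}$.

(a) If $j=d$, some $q=(\theta_0,Z,m,V)$ has DLM objective at most $L(f)+Cne^{-\rho(k)}+\beta e^{Ck\log k}$.

(b) If $j=D$, some $q=(\theta_0,Z,m,V)$ has ELBO objective at most $L(f)+Cne^{-k}+\beta(Mk+Ck^{D+2})$.

*Proof.* (a) Let $\mathcal Q_{D-1,k}$ be $\mathcal P_k$ plus the box of degree $C_Dk$ in each coordinate of $x'$ and degree $\lceil\log k\rceil$ in $t$. For $D\ge3$, let $\mathcal Q_{D/2,k}$ be $\mathcal P_k$ plus the box of degree $\lceil\log k\rceil$ in every coordinate.

Take $h$ from Lemma 5, and note that $\|h^2-1\|_A\le0.21$. For large $k$, (2) and Lemma 6 give $P_0,P_1,\ldots\in\mathcal Q_{d,k}$ with

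$$\|P_0-fh\|_\infty+\Big\|\sum_{i\ge1}P_i^2-h^2\Big\|_\infty\le Ce^{-\rho(k)}.$$

In particular $\sum_{i\ge0}\|P_i\|_{L^2}^2\le C$, so Lemma 7 gives $\sum_{i\ge0}\|\gamma P_i\|_{\mathcal H}^2\le e^{Ck\log k}$. Put $s_i=\Pi_Z(\gamma P_i)$. Since $K(x,x)=1$, we have $\sum_i(s_i(x)-\gamma(x)P_i(x))^2\le e^{-2k}$ for all $x$ and large $k$. Choose

$$m=e^ks_0(Z),\qquad V=K_{uu}+e^{2k}\sum_{i\ge1}s_i(Z)s_i(Z)^\top.$$

Every $s\in S_Z$ satisfies $s(x)=K_{xu}K_{uu}^{-1}s(Z)$ and $\|s\|_{\mathcal H}^2=s(Z)^\top K_{uu}^{-1}s(Z)$. Using also $\det V\ge\det K_{uu}$, we obtain

$$g_q=\frac{s_0}{\sqrt{2e^{-2k}+\sum_{i\ge1}s_i^2}},\qquad d_{KL}\le\frac{e^{2k}}2\sum_{i\ge0}\|s_i\|_{\mathcal H}^2\le e^{Ck\log k}.$$

The numerator and denominator of $g_q$ are within $Ce^{-\rho(k)}$ of $\gamma fh$ and $\gamma h$, and $\gamma h\ge c$. Hence $\|g_q-f\|_\infty\le Ce^{-\rho(k)}$. The claim follows because $\log\Phi$ is locally Lipschitz.

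(b) Let $\mathcal Q_{D,k}$ be the box of degree $k$ in every coordinate. Choose $m$ so that $\mu=\Pi_Z\sum_{|\alpha|\le k}\xi_\alpha e_\alpha$, and let $V=e^{-k}K_{uu}$. Then $w\le e^{-k}$ and $d_{KL}\le Mk+Ck^{D+2}$.

On $\mathcal X$ we have $\sum_{|\alpha|=i}e_\alpha(x)^2\le D^i/i!$. With Lemma 2(a), this gives $\|\mu-f\|_\infty\le e^{-k}$ for large $k$. It also gives $r\le e^{-k}$, because $r(x)$ is the squared distance from $K(x,\cdot)=\sum_\alpha e_\alpha(x)e_\alpha$ to $S_Z$. Since $0<(-\log\Phi)''<1$, each ELBO loss term is at most $-\log\Phi(y_i\mu(x_i))+e^{-k}$. ∎

## 4 Lower Bounds for Arbitrary Pseudo Inputs

This section shows that the exponents of Section 3 cannot be improved. The statements do not involve the sample, so $q$ may depend on $f$ in any way.

**Proposition 9.** For almost every $f$ and all large $M$, every sparse posterior satisfies:

(a) $\Delta(g_q)\ge\exp(-M^{2/D}\log^5M)$.

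(b) $\Delta(g_q^0)\ge\exp(-M^{1/D}\log^5M)$.

(c) $\Delta(g_q)\ge\exp(-M^{1/(D-1)}\log^5M)$, if $f$ takes both signs on $\mathcal X$.

The proof compares the number of behaviors of $q$ on a lattice with the probability that $f$ matches any one of them. It uses the following classical bound.

**Proposition 10 (Warren, 1968; Pollack and Roy, 1993).** A list of $s$ real polynomials of degree at most $\delta\ge1$ in $p$ variables realizes at most $(C_0\delta s)^p$ sign vectors in $\{-,0,+\}^s$, where $C_0$ is an absolute constant.

Part (b) needs an additional idea. The residual variance $r$ has only $O(M)$ parameters, but it depends on them through $M^2$ exponentials and the inverse of a matrix that may be arbitrarily ill conditioned. The next lemma replaces the kernel by a rational function, with small *relative* error.

**Lemma 11.** Let $0<\epsilon<1$, let $J\ge C_DM^4/\epsilon^2$ be an integer, and let $\tilde K(x,z)=(1+\|x-z\|^2/2J)^{-J}$. On any $M$ points of $\mathbb R^D$, the Gram matrices satisfy $(1-\epsilon)K\preceq\tilde K\preceq(1+\epsilon)K$.

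*Proof.* First consider $T(\omega)=\sum_{j\le M}c_je^{iz_j\omega}$ with distinct real $z_j$. We claim that, in $L^2$ of the standard normal distribution on $\mathbb R$,

$$\|\omega T\|^2\le M^2\|T\|^2. \tag{3}$$

The derivative $\partial$ has adjoint $\partial^*=\omega-\partial$, and $\|\partial^*\phi\|^2=\|\partial\phi\|^2+\|\phi\|^2$. Apply Gram–Schmidt to the exponentials to obtain $\phi_1,\dots,\phi_M$. In this basis $\partial$ has an upper triangular matrix $G$ with $G_{jj}=iz_j$. Therefore $\langle\partial^2\phi_j,\phi_j\rangle=-z_j^2$, and

$$\|\omega\phi_j\|^2=\|(\partial+\partial^*)\phi_j\|^2=1+2\|\partial\phi_j\|^2-2z_j^2=1+2\sum_{l<j}|G_{lj}|^2.$$

Bessel's inequality for $\partial^*\phi_l$ gives $\sum_{j>l}|G_{lj}|^2\le1+\sum_{j<l}|G_{jl}|^2$. Summing over $l\le b$ gives $\sum_{l\le b<j}|G_{lj}|^2\le b$. Summing this over $b<M$ gives $\sum_{l<j}|G_{lj}|^2\le M(M-1)/2$. Hence $\sum_j\|\omega\phi_j\|^2\le M^2$, which implies (3).

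Now take points $z_j\in\mathbb R^D$ and real $c_j$, and put

$$F(s)=\sum_{j,l}c_jc_le^{-s\|z_j-z_l\|^2/2}=\mathrm E_{\omega\sim\mathcal N(0,sI)}\Big|\sum_jc_je^{iz_j\cdot\omega}\Big|^2.$$

Applying $s\,\partial_s$ multiplies the normal density by $(\|\omega\|^2/s-D)/2$. Use (3) in each coordinate, after rescaling and merging equal frequencies. This gives $|sF'(s)|\le pF(s)$ with $p=DM^2$. Thus $F(s)$ lies between $s^pF(1)$ and $s^{-p}F(1)$.

Let $s$ be Gamma distributed with shape and rate $J$. Then $c^\top\tilde Kc=\mathrm EF(s)$, while $c^\top Kc=F(1)$. For $|j|\le2p$ we have $\mathrm Es^j=\Gamma(J+j)/(\Gamma(J)J^j)=1+O(p^2/J)$, so $\mathrm E(s^{\pm p}-1)^2=O(p^2/J)$. Hence $|\mathrm EF(s)-F(1)|\le O(p/\sqrt J)\,F(1)$. ∎

For an integer $N\ge2$ and a shift $x_0\in[0,1/N)^D$, let $\mathcal L(x_0,N)=x_0+N^{-1}\{0,\dots,N-1\}^D\subset\mathcal X$.

**Lemma 12.** Fix $\mathcal L=\mathcal L(x_0,N)$ and $0<\epsilon\le1/(MN)$. As $q$ ranges over all sparse posteriors:

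(a) The vectors $g_q|_{\mathcal L}$ that lie in $[-N,N]^{\mathcal L}$ can be covered by $\epsilon^{-C_DM^2}$ sup-norm balls of radius $\epsilon$.

(b) The same holds for $g_q^0|_{\mathcal L}$, with $\epsilon^{-C_DM}$ balls.

(c) The vector $\mathrm{sign}\,\mu|_{\mathcal L}$ takes at most $N^{C_DM}$ values.

*Proof.* At $x=x_0+\nu/N$, the kernel centered at $z_j$ is a constant multiple of $\prod_lB_{jl}^{\nu_l}T_l^{\nu_l^2}$, where

$$B_{jl}=e^{(z_{jl}-x_{0l})/(N\ell_l^2)},\qquad T_l=e^{-1/(2N^2\ell_l^2)}.$$

Treat these quantities, $m_0$, and the $M$ coefficients of $\mu$ as free variables. The values of $\mu$ on $\mathcal L$ are then polynomials of degree $C_DN^2$ in $C_DM$ variables. Proposition 10 gives (c).

Similarly, $1+r+w$ is a constant plus a quadratic form in the kernel values. It is therefore a polynomial of degree $C_DN^2$ in $C_DM^2$ variables. For a given $t$, the sign of $g_q(x)-t$ is determined by the signs of $\mu$ and $\mu^2-t^2(1+r+w)$. Apply Proposition 10 to these polynomials for all $x\in\mathcal L$ and $t\in\frac\epsilon2\mathbb Z\cap[-N-1,N+1]$. Their number and degree are at most $\epsilon^{-C_D}$, and each sign vector fixes the values to within $\epsilon/2$. This proves (a).

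For (b), let $\tilde r$ be defined like $r$, using $\tilde K$ with the same amplitude and lengthscales, and with $J=\lceil\epsilon^{-C_D}\rceil$. Both $r(x)$ and $\tilde r(x)$ are minima of Gram quadratic forms on $Z\cup\{x\}$, over vectors whose coefficient at $x$ is one. Lemma 11, applied to these $M+1$ rescaled points, gives $|\tilde r-r|\le\epsilon^2r/4$. Thus $\mu/\sqrt{1+\tilde r}$ is within $\epsilon/2$ of $g_q^0$ wherever $|g_q^0|\le N$.

Now $\tilde r(x)=\kappa\det\tilde K_{Z\cup\{x\}}/\det\tilde K_Z$ is a rational function of $(\kappa,Z,\ell_1^{-2},\dots,\ell_D^{-2})$. It has degree $C_DJM^2$ and a positive denominator. Add these $C_DM$ variables to those describing $\mu$, clear denominators, and argue as for (a). ∎

The last ingredient, proved in the appendix, bounds the probability that $f$ matches prescribed values.

**Lemma 13.** Let $k\ge2$ and $x_1,\dots,x_s\in\mathcal X$. Suppose their projections on some set of $j\ge1$ coordinates are distinct points of a translate of $k^{-1}\{0,\dots,k-1\}^j$. Then, for all $t\in\mathbb R^s$ and $\epsilon>0$,

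$$\Pr\big(\max_i|f(x_i)-t_i|\le\epsilon\big)\le\big(\epsilon\,e^{C_Dk\log k}\big)^s.$$

*Proof of Proposition 9.* We use an averaging fact twice: a set of volume at most $N^{-D}/2$ misses $\mathcal L(x_0,N)$ for at least half of the shifts $x_0$. This holds because the mean number of lattice points in the set is at most $1/2$.

**Parts (a) and (b).** Let $(g,p)$ stand for $(g_q,M^2)$ in (a) and for $(g_q^0,M)$ in (b). Put $k=\lceil(p\log M)^{1/D}\rceil$ and $\epsilon=e^{-k\log^2k}$. Let $E(x_0)$ be the event that $\|f\|_\infty\le k-1$ and some $q$ has $|g-f|\le\epsilon$ on $\mathcal L(x_0,k)$. For large $M$, Lemmas 12 and 13 give

$$\Pr(E(x_0))\le\epsilon^{-C_Dp}\big(2\epsilon e^{C_Dk\log k}\big)^{k^D}\le\epsilon^{k^D/2-C_Dp}\le\epsilon.$$

By Fubini's theorem and Markov's inequality, the probability that $E(x_0)$ holds for at least half of the shifts is at most $2\epsilon$. This is summable in $M$, so almost surely it happens for only finitely many $M$.

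Suppose $M$ is large and some $q$ has $\Delta(g)\le\epsilon^3$. Then $\{|g-f|>\epsilon\}$ has volume at most $\epsilon\le k^{-D}/2$, so $E(x_0)$ does hold for half of the shifts. Hence eventually $\Delta(g)>\epsilon^3\ge\exp(-p^{1/D}\log^5M)$ for every $q$.

**Part (c).** Put

$$k=\lceil(M\log^2M)^{1/(D-1)}\rceil,\qquad N=k\lceil e^{k\log^2k}\rceil,\qquad s=\lceil k^{D-1}/\log k\rceil.$$

In each coordinate direction, call a line of $\mathcal L(x_0,N)$ a *column* if its other indices are multiples of $N/k$. There are $k^{D-1}$ columns per direction. Let $E(x_0)$ be the event that all of the following hold:

- $\|\nabla f\|\le k$ on $\mathcal X$;
- $f$ has the same sign vector on the lattice as some mean $\mu$;
- in some direction, this vector is nonconstant on at least $s$ columns.

Fix a direction and one of the sign vectors of Lemma 12(c) that is nonconstant on $s$ columns in that direction. In each of these columns, select a point whose sign differs from that of a neighbor in the column. If $f$ realizes this vector and $\|\nabla f\|\le k$, then $|f|\le k/N$ at all $s$ selected points. Lemma 13, with $j=D-1$, gives

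$$\Pr(E(x_0))\le D\,N^{C_DM}\big(ke^{C_Dk\log k}/N\big)^s\le D\,N^{C_DM-s/2}\le1/N$$

for large $M$, since $s/M\to\infty$. As before, almost surely $E(x_0)$ eventually holds for fewer than half of the shifts.

Let $\eta=N^{-D-1}$. The expected volume of $\{|f|\le\eta\}$ is at most $\eta$. By Markov's inequality and Borel–Cantelli, this volume is eventually at most $N^{-D}/4$.

Now suppose $f$ takes both signs and $M$ is large. The gradient bound holds. By Lemma 2(d), for every shift, $f$ takes both signs on at least $ck^{D-1}\ge s$ columns in one direction. If some $q$ had $\Delta(g_q)\le N^{-3D-3}$, then $\mu$ and $f$ would differ in sign on a set of volume at most

$$N^{-D}/4+\Delta(g_q)/\eta^2\le N^{-D}/2.$$

Then $E(x_0)$ would hold for at least half of the shifts, a contradiction. Finally, $(3D+3)\log N\le M^{1/(D-1)}\log^5M$ for large $M$. ∎

Letting $\kappa\to0$ in part (b) leaves $\mu$ unchanged and sends $g_q^0$ to $\mu$. This gives a contrast with regression.

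**Corollary 14.** For almost every $f$ and all large $M$, every sparse posterior has $\int_{\mathcal X}(\mu-f)^2\ge\exp(-M^{1/D}\log^5M)$.

Thus, in regression with this prior, no objective can improve the exponent $1/D$ for square loss.

## 5 From Objectives to Test Loss

This section transfers the preceding results to trained posteriors. It relies on two standard facts.

**Proposition 15.** (a) (Karpinski and Macintyre, 1997; Anthony and Bartlett, 1999, Theorem 8.14.) Suppose membership in a family of sets with $p$ real parameters can be decided with $t$ arithmetic operations, exponentials and comparisons. Then the family has VC dimension $O(p^2t^2)$.

(b) (Boucheron et al., 2005, Theorem 5.1.) For a family of VC dimension $v\ge1$, with probability at least $1-n^{-2}$, every member $S$ satisfies $|P(S)-P_n(S)|\le\sqrt{P(S)\epsilon_n}+\epsilon_n$. Here $P_n$ is the empirical measure of $n$ i.i.d. draws from $P$, and $\epsilon_n=O(v\log n/n)$.

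A comparison of $\pm g_q(x)$ or $w(x)$ with a given number takes $O(M^2)$ parameters and operations. The families below therefore have VC dimension $O(M^8)$, and we may take $\epsilon_n=(\log n)^C/n$.

**Lemma 16.** Fix a continuous $f$. With probability tending to one, the following hold.

(a) Every sparse posterior satisfies $\Delta(g_q)\le C\big[(L(g_q)-L(f))_++(\log n)^C\big]/n$.

(b) For every $\Theta$ and every $\beta\in[0,n^{0.9}]$, every ELBO solution satisfies $\Delta(g_q^0)\le2\Delta(g_q)+Cn^{-1/20}$.

*Proof.* (a) Write $\Delta=\Delta(g_q)$ and

$$H_q(x,y)=\log\frac{2\Phi(yf(x))}{\Phi(yf(x))+\Phi(yg_q(x))}.$$

The AM–GM inequality gives $P_nH_q\le(L(g_q)-L(f))/2n$. Since $f$ is bounded, $|H_q|\le C\min\{1,|g_q-f|\}$, and Pinsker's inequality gives $PH_q\ge c\Delta$.

For fixed $t$, the sets $\{H_q>t\}$ and $\{H_q<-t\}$ compare $yg_q(x)$ with a threshold that does not depend on $q$. Apply Proposition 15(b) to them for each $t=j/n$ with $1\le j\le Cn$. Up to an error of $1/n$, the function $H_q$ is $1/n$ times the signed sum of the indicators of these sets. Moreover, $P(|H_q|>t)\le C\Delta/t^2$. Summing the deviations gives

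$$c\Delta\le PH_q\le P_nH_q+C\sqrt{\Delta\epsilon_n}\,\log n+C\epsilon_n.$$

Solving for $\Delta$ proves (a).

(b) Let $B=\|f\|_\infty+1$ and $\psi=-\log\Phi$. The function $\psi''$ is positive and continuous, and it tends to one at $-\infty$. With $\xi$ standard normal, an ELBO loss term has derivative $\frac12\mathrm E\,\psi''(y\mu+\sqrt v\,\xi)>0$ in the latent variance $v$.

Consider an example with $|g_q(x_i)|\le B$, and any $v$ between $r+w/2$ and $r+w$. Then $|\mu|\le2B(1+\sqrt v)$, so $y\mu+\sqrt v\,\xi\le2B$ whenever $\xi\le-2B$. The derivative is therefore at least some $c>0$.

Replacing $V$ by $V/2$ halves $w$ and increases $d_{KL}$ by at most $M$. Since $q$ is a solution, it cannot lower the objective by more than $1$. Hence

$$\sum_{i:\,|g_q(x_i)|\le B}w(x_i)\le C(1+\beta M).$$

For large $n$, the set $S=\{|g_q|\le B,\ w>n^{-1/30}\}$ thus has $P_n(S)\le n^{-1/20}$. Proposition 15(b) gives $P(S)\le Cn^{-1/20}$. Outside $S$, either $|g_q-f|\ge1$, or $|g_q^0-g_q|\le Bw/2\le Bn^{-1/30}$. Integrating over these three cases proves (b). ∎

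*Proof of Theorem 3.* For $j\in\{D/2,D-1,D\}$ put

$$k_j=\big\lfloor\min\{M^{1/j},\log n\}/\log^2M\big\rfloor,\qquad k_*=\lceil\log n\,(\log\log n)^4\rceil.$$

Add together the spaces $\mathcal Q_{j,k_j}$ and those spaces $\mathcal Q_{j,k_*}$ for which $j<a$. The sum has size $o(M)$. By Lemma 7, for large $n$ some set $Z^*$ of $M$ points captures it to accuracy $e^{-n}$. We work on the event of Lemma 16.

Part (i) follows from (1) and Proposition 9(a,c).

For (ii), a DLM solution has $L(g_q)$ at most $1$ plus the objective value in Proposition 8(a). Lemma 16(a) gives

$$\Delta(g_q)\le Ce^{-\rho(k)}+C\,\frac{\beta e^{Ck\log k}+(\log n)^C}{n} \tag{4}$$

for $k=k_d$, and also for $k=k_*$ if $a>d$.

With $k=k_d$ we have $k\log k=o(\log n)$. The second term of (4) is then at most $n^{-0.1+o(1)}$, and the first term dominates. Moreover, $\rho(k_d)\ge c\min\{M^{1/d},\log n\}/\log^5M$. This grows at least like a power of $\log n$, so it absorbs the factor $C\log n$ in (1), and the first bound follows. With $k=k_*$ and $\beta\le n^{-\log n}$, we eventually have $\rho(k)\ge\log n$ and $\beta e^{Ck\log k}\le1$. This gives the second bound.

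The upper bound in (iii) follows in the same way from Proposition 8(b) with $k=k_D$, because the ELBO objective is at least $L(g_q)$. For the lower bound, Lemma 16(b) and Proposition 9(b) give

$$2\Delta(g_q)\ge\exp(-M^{1/D}\log^5M)-Cn^{-1/20}.$$

Since $a<D$, the first term on the right is $n^{-o(1)}$ and dominates the second. Now apply (1). ∎

## 6 Related Work

Sheth and Khardon (2020) bound the risk of DLM variants relative to the best sparse posterior, and Wei et al. (2020) provide algorithms and experiments. Theorem 3 determines, in one model, how good that best posterior is and how far the ELBO falls short of it. Jankowiak et al. (2020) use the DLM objective in regression, where the latent variance can model input-dependent noise. Procházka (2026) also studies the predictive cost of the ELBO. Lau et al. (2026) develop predictively oriented GP posteriors for misspecified models. The separation proved here needs no misspecification and comes only from the budget $M$.

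The closest bounds on $M$ are those of Burt et al. (2019, 2020). For RBF regression they show that $O((\log n)^D)$ pseudo inputs make the KL divergence to the exact posterior small, and they prove a lower bound of the same order for Gaussian inputs. Nieman et al. (2022) give lower bounds on contraction rates for variational regression with spectral features. These results concern the variational posterior and do not constrain DLM. We know of no earlier result that gives the exponents $D-1$ and $D/2$, or that bounds the test loss of the ELBO from below for classification with unrestricted pseudo inputs and RBF hyperparameters.

The function $w$ is a Gaussian PSD model in the sense of Marteau-Ferey et al. (2020) and Rudi and Ciliberto (2021). The latter approximate smooth densities with as many base points as linear approximation needs, up to logarithms. Lemma 6 instead uses pairs of frequencies. Its coarse and fine slopes follow the idea of nested arrays (Pal and Vaidyanathan, 2010), and its positivity certificate is diagonal dominance, as in Ahmadi and Majumdar (2019).

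Several other devices are borrowed. Obtaining polynomials from coalescing exponentials is classical (de Boor and Ron, 1990). Sign counting as a route to approximation lower bounds is due to Warren (1968). Making exponentials polynomial on a lattice appears in Bartlett and Williamson (1996). Inequality (3) is related to the Bernstein inequalities for shifted Gaussians of Erdélyi (2006).

## 7 Conclusion

In correctly specified probit classification with the RBF kernel, the ELBO needs enough pseudo inputs to describe the latent function. DLM needs enough to describe the decision boundary or, when there is no boundary, about the square root of the ELBO's number. Up to logarithmic factors in $M$, no other way of training a Gaussian sparse RBF posterior does better.

The results are asymptotic, and the upper bounds concern global optimization. The construction uses tightly clustered pseudo inputs and very large latent variances. We do not claim that gradient methods find it, or that it explains any particular experiment. The separation holds at $\beta=1$, but the rate $(\log n)^C/n$ is proved only for negligible $\beta$. It remains open how many pseudo inputs DLM needs to reach that rate at $\beta=1$.

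## Appendix A: Proof of Lemma 2

(a) The coefficient bound follows from Borel–Cantelli. It makes the series for $f$ converge locally uniformly on $\mathbb C^D$.

(b) Given the other coefficients, $\min_{\mathcal X}f$ and $\max_{\mathcal X}f$ are strictly increasing in $\xi_0$. Each therefore vanishes with probability zero. A large $\xi_0$ makes $f$ positive. The values at two distinct points have a nondegenerate joint distribution, so they have opposite signs with positive probability.

(c) Write $f(x',t)=\gamma\sum_j(\xi_{(0,j)}+G_j(x'))\,t^j/\sqrt{j!}$. The functions $G_j$ are smooth and independent of the variables $\xi_{(0,j)}$. If $f(x',\cdot)\equiv0$, then $(\xi_{(0,j)})_{j<D}$ lies in the image of the smooth map $-(G_j)_{j<D}:[0,1]^{D-1}\to\mathbb R^D$. This image is a null set.

(d) Choose interior points $x,z$ with $f(x)>0>f(z)$. The zero set of $f$ is null. After a small perturbation, $f$ is therefore nonzero at all the points $(z_1,\dots,z_j,x_{j+1},\dots,x_D)$, $0\le j\le D$. Two consecutive points of this list have opposite signs, and small cubes around them suffice. ∎

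## Appendix B: Proof of Lemma 4

Theorem 1.4.2 of Hörmander (1990) states the following. Take a compact subset of an open set, and a positive decreasing sequence $b_j$ whose sum is less than the distance from the compact set to the complement. Then there is a smooth function, compactly supported in the open set and equal to one on the compact set, whose derivatives of order $j$ are at most $C_D^j/(b_1\cdots b_j)$. Taking $b_j$ to be a small multiple of $1/(j\log^2(j+2))$ makes it tame.

Write the given compact set as a union of compact pieces, one in each member of the cover, and let $\psi_i$ be the corresponding functions. Then $\chi_i=\psi_i\prod_{l<i}(1-\psi_l)$ is the required partition of unity.

For the second claim, normalize $\sup_\Omega|F|=1$ and let constants depend on $\chi,\Omega$. By the Cauchy estimates and Leibniz's rule, the derivatives of $\chi F$ of order $j$ are at most $C^{j+1}j!\log^{2j}(j+2)$. Expand $\chi F$ in a Fourier series on a cube whose interior contains the unit cube and the support of $\chi$. Integrating by parts $j$ times bounds the coefficient at $\omega\ne0$ by

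$$C\big(Cj\log^2(j+2)/\|\omega\|\big)^j.$$

Choosing $j=\lfloor c\|\omega\|/\log^2(2+\|\omega\|)\rfloor$ gives $C\exp(-c\|\omega\|/\log^2(2+\|\omega\|))$. These bounds are summable against $e^{\rho(\|\omega\|)}$. ∎

## Appendix C: Proof of Lemma 13

Consider first the one-dimensional nodes $z_l=l/k$, $0\le l<k$. Translation does not change their Gram matrix. For a vector $c$, put $b_j=\sum_lc_le^{-z_l^2/2}z_l^j$, so that $c^\top Kc\ge\sum_{j<k}b_j^2/j!$. The coefficients of each Lagrange polynomial for these nodes have absolute sum at most $(2k)^k$. Hence $|c_l|\le e^{1/2}(2k)^k\max_{j<k}|b_j|$, and the smallest eigenvalue of $K$ is at least $e^{-O(k\log k)}$.

The Gram matrix of the projected points is a principal submatrix of a Kronecker power of this matrix. It therefore dominates $\sigma^2I$ with $\sigma=e^{-C_Dk\log k}$. The remaining coordinates multiply it entrywise by a positive semidefinite matrix with unit diagonal. By the Schur product theorem, the covariance of $(f(x_i))_{i\le s}$ still dominates $\sigma^2I$. Its density is thus at most $(\sqrt{2\pi}\,\sigma)^{-s}$, and the event in question is a cube of volume $(2\epsilon)^s$. ∎
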